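# Fenchel-Young Losses as Averages of Hinge Losses: Entropies, Thresholds, and the Price in Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, a Fenchel-Young loss is an average of shifted hinge losses, and its separation margin is the largest shift. This paper asks how large the margin must be for the same picture to hold with $d$ classes. Among 1-smooth losses generated by a separable entropy, we prove that the smallest possible margin is $\Theta(\log d)$. Tsallis losses pay much more: such a loss is an average of hinge losses if and only if its margin is at least $d-2$. This determines exactly when $\alpha$-entmax has a Gumbel-max trick, settling a question of Jain, Seth and Tomar (2026). For $d\ge4$, we show that norm entropies have the same critical exponent.

## 1 Introduction

The margin of the hinge loss is a cost, added to the score of every wrong class before a maximum is taken. Blondel, Martins and Niculae (2019), henceforth BMN, showed that many smooth losses also have a margin, including the Fenchel-Young (F-Y) losses generated by Tsallis and norm entropies. Their margins are read off the slopes of an entropy, and no costs appear.

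One may try to recover the costs by writing the loss as an **average of hinge losses**. This amounts to sampling the predicted distribution by adding noise to the scores and taking an argmax. For softmax, Gumbel noise does this. For a loss with a margin, the noise is **bounded**, so it never overturns a lead larger than the margin.

Such a representation need not exist. Jain et al. (2026) ruled it out for Tsallis entropies when $d$ is large relative to $1/(\alpha-1)$, and their positive results stop at four classes. We ask a quantitative question that appears to be new: **how much margin does it take for a F-Y loss to be an average of hinge losses?** Our contributions are as follows.

- We define random hinge losses and identify their margin with the largest cost (§2).
- We reduce the existence of the costs to the sign of a residue in one variable (§3).
- We find the exact threshold for Tsallis entropies for every $d$, and for norm entropies for every $d\geq4$ (§4).
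- We show that the best margin over all separable entropies is $\Theta(\log d)$, and we construct an entropy that attains this order (§5).

All proofs are in the appendix.

**Notation.** We write $\triangle^d$ for the probability simplex, $e_k$ for its vertices, $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. Unless stated otherwise, $d\ge3$. A function on $\mathbb R^N$ has *non-negative increments* if taking one forward difference in each of its $N$ variables, with arbitrary positive steps, gives a non-negative function.

## 2 Random hinge losses

An *entropy* is a continuous, strictly concave, symmetric function $\mathsf H$ on $\triangle^d$ that vanishes at the vertices. It is *separable* if $\mathsf H(p)=\sum_i h(p_i)$, where $h$ is continuous and strictly concave and $h(0)=h(1)=0$. The conjugate, prediction function and F-Y loss of $\mathsf H$ are
$$\Phi(\theta)=\max_{p\in\triangle^d}\ \langle\theta,p\rangle+\mathsf H(p),\qquad \hat y(\theta)=\nabla\Phi(\theta),\qquad L(\theta;e_k)=\Phi(\theta)-\theta_k .$$

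The *margin* is the least $m$ such that $L(\theta;e_k)=0$ whenever $\theta_k\ge m+\max_{j\ne k}\theta_j$. It is infinite if there is no such $m$. When it is finite, BMN (Proposition 6) show that
$$\mathrm{margin}(L)=\sup_{p}\ \frac{\mathsf H(p)}{1-\|p\|_\infty}.\tag{1}$$

Multiplying $\mathsf H$ by a constant multiplies the margin by that constant and divides the Lipschitz constant of $\hat y$ by it. We therefore compare margins among **1-smooth** losses, those for which $\hat y$ is 1-Lipschitz in the Euclidean norm.

> **Definition 1** (Random hinge). The loss $L$ is a *random hinge* if, for each $k$, there is an integrable random cost vector $C\in\mathbb R^d$ with $C_k=0$ such that
> $$L(\theta;e_k)=\mathbb E\max_{j}\,(C_j+\theta_j-\theta_k)\qquad\text{for all }\theta\in\mathbb R^d .$$

The costs may be dependent and may take either sign. Fixing $C_j=1$ for all $j\neq k$ gives the hinge loss of Crammer and Singer (2001).

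**Properties.** The next statement translates a classical characterization of random utility models (see §6) into the language of losses.

> **Proposition 1** (Properties of random hinges). The following are equivalent.
> 1. $L$ is a random hinge.
> 2. $\Phi(\theta)=\mathbb E\max_j(\theta_j+Z_j)$ for some integrable random vector $Z$.
> 3. The function $F(\xi):=\hat y_d(-\xi_1,\dots,-\xi_{d-1},0)$ has non-negative increments.
>
> In this case, $\hat y(\theta)$ is the law of $\operatorname{argmax}_j(\theta_j+Z_j)$, the costs for the label $d$ have distribution function $F$, and $\mathrm{margin}(L)=\operatorname{ess\,sup}\max_jC_j$.

**Examples.** For $d=2$, condition 3 only says that $F$ is monotone, so it always holds. The logistic loss is a random hinge for every $d$, with centered Gumbel noise, but its margin is infinite.

Independent noise uniform on $[-1,1]$ gives a random hinge with margin 2. The Jacobian of its prediction function is symmetric, with zero row sums, non-positive off-diagonal entries and diagonal entries at most $1/2$. This loss is therefore 1-smooth.

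## 3 Reduction to one variable

Separable entropies are attractive because their predictions can be computed by one-dimensional root finding (BMN, Proposition 5). Condition 3 admits a similar reduction.

A *link* is an unbounded $C^1$ function $f$ that vanishes on $(-\infty,0]$ and is real-analytic with $f'>0$ on $(0,\infty)$. Given $\theta$ and $u>0$, let $t$ be the unique solution of $\sum_if(\theta_i+t)=u$, and put
$$v(\theta,u)=f(\theta_d+t),\qquad w(\theta,u)=\frac{f'(\theta_d+t)}{\sum_if'(\theta_i+t)} .$$

Every link defines a separable entropy through
$$h(p)=p\int_0^1f^{-1}-\int_0^pf^{-1}.\tag{2}$$
The optimality conditions give $\hat y_i(\theta)=f(\theta_i+t)$, with $t$ taken at $u=1$. Hence $\hat y_d=v(\cdot,1)$, and the margin is $f^{-1}(1)$. The function $w$ will describe norm entropies.

> **Proposition 2** (Residue criterion). Let $n\in\{d-2,d-1\}$ and let $f$ be a link of class $C^n$. Suppose that
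> $$R_n(x):=\operatorname*{Res}_{t=0}\ \frac{\prod_{i=1}^d f'(x_i+t)}{\big(\sum_{i=1}^d[f(x_i+t)-f(x_i)]\big)^{n+1}}\ \ge\ 0$$
> for all $x\in(0,\infty)^d$ with $\frac12<\sum_if(x_i)<2$.
> 1. If $n=d-2$, then $\xi\mapsto v((-\xi,0),1)$ has non-negative increments.
> 2. If $n=d-1$, then $\xi\mapsto w((-\xi,0),1)$ has non-negative increments.

The hypothesis involves only points where all classes are active. The conclusion holds across all changes of support.

## 4 Sharp thresholds for Tsallis and norm entropies

**Tsallis entropies.** For $\alpha>1$, let $h(p)=(p-p^\alpha)/(\alpha(\alpha-1))$ and $\beta=1/(\alpha-1)$. The loss has margin $\beta$. Its prediction function, known as $\alpha$-entmax (Peters et al., 2019), is
$$\hat y_i(\theta)=(\theta_i/\beta-\tau)_+^\beta,$$
where $\tau$ makes the entries sum to one. The case $\alpha=2$ is sparsemax (Martins and Astudillo, 2016).

> **Proposition 3** (Threshold for Tsallis losses). For $d\ge3$ and $\alpha>1$, the Tsallis loss is a random hinge if and only if
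> $$\mathrm{margin}(L)\ge d-2,\qquad\text{that is,}\qquad \alpha\le\frac{d-1}{d-2}.$$

For $\alpha\le2$, necessity is due to Jain et al. (2026). They proved sufficiency for $d=3$ and for $(\alpha,d)=(3/2,4)$, and left all other cases open.

For example, $\frac43$-entmax can be sampled with additive noise for up to five classes, and $1.1$-entmax for up to twelve. By Proposition 1, the noise differences have one coordinate of entmax as their distribution function.

The difficulty is that the expansion of $R_n$ has large terms of both signs. We first remove the denominator with a recursion whose coefficients have controlled signs. We then split the numerator into factors $(1+ar)e^{-ar}$. When $\beta\ge3$, each factor has non-negative Taylor coefficients in the variable $1-r^\beta$.

**Norm entropies.** For $q>1$, the entropy $\mathsf H(p)=1-\|p\|_q$ is not separable and has margin 1. Let $\beta=q/(q-1)$, and let $\tau$ solve $\sum_i(\theta_i-\tau)_+^\beta=1$. Hölder's inequality gives $\langle\theta,p\rangle-\tau\le\|p\|_q$ on $\triangle^d$, with equality at
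$$\hat y_i(\theta)=\frac{(\theta_i-\tau)_+^{\beta-1}}{\sum_j(\theta_j-\tau)_+^{\beta-1}}.\tag{3}$$
Thus $\hat y_d=w(\cdot,1)$ for the link $f(x)=x_+^\beta$. This map is known as normmax (Santos et al., 2024).

> **Proposition 4** (Threshold for norm losses). For $d\ge4$ and $q>1$, the loss generated by $1-\|p\|_q$ is a random hinge if and only if
> $$q\le\frac{d-1}{d-2}.$$
> For $d=3$, it is a random hinge if $q\le3/2$, and it is not one if $q\ge2$.

The two families therefore share their critical exponent from four classes on. Three classes are a true exception, since $q=2$ fails there. We do not settle the case $d=3$, $3/2<q<2$.

## 5 Smallest margin of a separable random hinge

For $1<\alpha\le2$, the Lipschitz constant of entmax lies in $[\frac12,1]$. No rescaling can therefore avoid the linear margin of Proposition 3. Other separable entropies do exponentially better, but none keeps the margin bounded.

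> **Proposition 5** (The price in margin).
> 1. Every 1-smooth random hinge generated by a separable entropy satisfies
> $$\mathrm{margin}(L)\ge\tfrac1{12}\log_2(d/75).$$
> 2. The separable entropy (2) with link
> $$f(x)=\frac1{4d^3}\int_0^{x_+}e^s(1-e^{-s})^d\,ds\tag{4}$$
> generates a 1-smooth random hinge with $\mathrm{margin}(L)\le3\ln d+3$. Moreover, $a^\top\nabla^2\Phi(\theta)\,a\le\frac32\|a\|_\infty^2$ for all $a$ and $\theta$.

The lower bound comes from splitting a class. Under a separable entropy, one rival can be replaced by $k$ weaker rivals of the same total probability without affecting the other classes. We show that additive noise can reproduce this only if each doubling of $k$ lowers the required score by a constant. About $\log d$ doublings fit among $d$ classes, and their total must fit within the margin.

The link (4) is an exponential that is switched off smoothly at small probabilities. Its loss shares two properties with the logistic loss: exact sampling by perturbation, and dimension-free smoothness in $\ell_\infty$. It also has sparse predictions and a margin.

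**Table 1.** Some 1-smooth F-Y losses. A constant margin is compatible with separability and with the random hinge property, but not with both.

| Loss | Separable | Random hinge | Margin |
|---|---|---|---|
| Logistic | yes | yes | $\infty$ |
| Sparsemax | yes | iff $d\le3$ | $1$ |
| Uniform noise | not for large $d$ | yes | $2$ |
| Tsallis, $\alpha=\frac{d-1}{d-2}$ | yes | yes | $d-2$ |
| Link (4) | yes | yes | $\Theta(\log d)$ |

## 6 Related work

**Random utility.** The Williams-Daly-Zachary theorem characterizes additive noise models by the signs of mixed derivatives (see McFadden, 1981). Proposition 1 follows the distribution-function form used by Armstrong and Vickers (2015) and by Jain et al. (2026, Lemma 3.1). We include a proof for completeness. The passage from noise to a regularizer appears in Hofbauer and Sandholm (2002), and Berthet et al. (2020) study the resulting F-Y losses. Kim and Tewari (2019) exclude Tsallis exponents in $(0,1)$ for $d\ge4$.

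**Sampling entmax with noise.** The closest work is Jain et al. (2026), whose results are recalled after Proposition 3. They check the cases $d\le 4$ mentioned there by explicit differentiation. Our necessity proofs adapt their analysis of a class entering the support. To our knowledge, the residue inequality, the threshold for norm entropies and both parts of Proposition 5 are new.

**Replication and smoothness.** Yellott (1977) used replicated alternatives to characterize the Gumbel law among i.i.d. noises. Our lower bound is in that spirit, but it allows arbitrary dependence and finitely many classes. Its second-moment step is the one familiar from proofs of de Finetti's theorem. Epasto et al. (2020) found logarithmic trade-offs between approximation and smoothness for soft-max functions in non-Euclidean distances. The logarithm in Proposition 5 has a different source, since sparsemax has constant margin in the Euclidean setting.

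## 7 Conclusion

We determined how much margin a F-Y loss needs in order to be an average of hinge losses. At fixed smoothness, the answer is constant for general entropies, logarithmic in $d$ for separable ones, and linear in $d$ for Tsallis entropies, where the threshold is exactly $d-2$. The sharp constant in Proposition 5 and the remaining three-class norm entropies are left open.

## References

- M. Armstrong and J. Vickers. Which demand systems can be generated by discrete choice? *J. Economic Theory*, 158:293–307, 2015.
- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- M. Blondel, A. Martins, and V. Niculae. Learning classifiers with Fenchel-Young losses: Generalized entropies, margins, and algorithms. *AISTATS*, 2019. arXiv:1805.09717.
- K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2:265–292, 2001.
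- A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
- J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70:2265–2294, 2002.
- S. Jain, A. Seth, and Y. Tomar. When can entmax be sampled by additive score noise? arXiv:2612.17151, 2026.
- B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*, 2019.
- A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
- D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.
- B. Peters, V. Niculae, and A. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.
- S. Santos, V. Niculae, D. McNamee, and A. Martins. Sparse and structured Hopfield networks. *ICML*, 2024.
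- J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Mathematical Psychology*, 15:109–144, 1977.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Since $\mathsf H$ is strictly concave, $\Phi$ is $C^1$.

**(1) ⇒ (2).** Take $Z$ to be the cost vector for the label $d$.

**(2) ⇒ (3).** The right derivative of $\Phi$ in $\theta_k$ is the probability that $k$ maximizes $\theta_j+Z_j$. The left derivative is the probability that $k$ is the only maximizer. The two agree, so ties have probability zero and $\hat y(\theta)$ is the law of the argmax. In particular, $F(\xi)=\mathbb P(Z_j-Z_d\le\xi_j\text{ for all }j<d)$.

**(3) ⇒ (1).** From $\Phi(\theta)\ge\max_i\theta_i$ we get
$$\sum_j\hat y_j(\theta)\big(\max_i\theta_i-\theta_j\big)\le\max\mathsf H .$$
Hence $F\to0$ when some $\xi_j\to-\infty$, and $F\to1$ when all $\xi_j\to\infty$. Since $F$ is continuous with non-negative increments, it is the distribution function of a random vector $(C_1,\dots,C_{d-1})$. Put $C_d=0$.

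By continuity of $\mathsf H$, we have $L(\theta+se_k;e_k)\to\mathsf H(e_k)=0$ as $s\to\infty$. Therefore
$$L(\theta;e_d)=\int_0^\infty\big(1-\hat y_d(\theta+se_d)\big)\,ds=\int_0^\infty\mathbb P\Big(\max_j(C_j+\theta_j-\theta_d)>s\Big)\,ds .$$
This is the required identity, and it shows that each $(C_j)_+$ is integrable. Monotone convergence then gives $\mathbb EC_j=\lim_{s\to\infty}(\Phi(se_j)-s)=0$, so $C$ is integrable. The other labels follow by symmetry.

Finally, $L(\theta;e_k)=0$ if and only if $C_j\le\theta_k-\theta_j$ almost surely for every $j$. This gives the formula for the margin. ∎

### A.2 Proof of Proposition 2

Write $U(t)=\sum_if(\theta_i+t)$ and $P(t)=\prod_if'(\theta_i+t)$. We have $U'>0$ wherever $U>0$. We may thus define $G_\theta$ on $(0,\infty)$ by
$$G_\theta(U(t))=P(t)/U'(t).$$
This function is of class $C^{n-1}$.

**A monotone derivative.** The function $G_\theta$ vanishes for $u\le u_0:=U(-\min_i\theta_i)$. For $u=U(t)>u_0$, all the numbers $x_i=\theta_i+t$ are positive and $G_\theta$ is analytic near $u$. Cauchy's formula and a change of variable give $G_\theta^{(n)}(u)=n!\,R_n(x)$. Hence the continuous function $G_\theta^{(n-1)}$ is non-decreasing on $(\frac12,2)$.

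**Averaging over the total mass.** Let $\chi$ be a smooth probability density with compact support in $(\frac12,2)$. Set $X(u)=\int_u^\infty\chi$ if $n=d-2$, and $X=\chi$ if $n=d-1$. Define
$$I(\theta)=\int_{\mathbb R}X(U(t))\,f'(\theta_d+t)\,dt=\int_0^\infty X(u)\,w(\theta,u)\,du .$$
For $n=d-1$, this is $\int\chi w\,du$. For $n=d-2$, it is $\int\chi v\,du$, by integration by parts, because $w=\partial_uv$ and $0\le v\le u$.

The integrand over $t$ has compact support, locally uniformly in $\theta$. We differentiate once in each of $\theta_1,\dots,\theta_{d-1}$, which only requires $f\in C^1$. In both cases,
$$(-1)^{d-1}\partial_1\cdots\partial_{d-1}I=(-1)^{d-1}\int X^{(d-1)}(U)\,P\,dt=(-1)^n\int\chi^{(n)}G_\theta\,du.\tag{5}$$
The right side equals $-\int\chi'\,G_\theta^{(n-1)}du$, which is non-negative by monotonicity. So $\xi\mapsto I(-\xi,0)$ has non-negative increments. Letting $\chi$ concentrate at $u=1$ finishes the proof. ∎

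### A.3 The residue inequality for powers

> **Lemma 1.** Let $f(x)=x_+^\beta$ with $\beta\ge n$. Assume either that $n=d-2$, or that $n=d-1$ and $\beta\ge3$. Then $R_n(x)\ge0$ for all $x\in(0,\infty)^d$.

Rescaling $x$ multiplies $R_n$ by a positive number. We may therefore write $x_i=1+a_i$, with $a_i>-1$ and $\sum_ia_i=0$. Put $b=\beta-1\ge n-1$ and $\ell=1+t$, and define
$$U=\sum_i(x_i+t)^\beta,\qquad S=\sum_i(x_i+t)^b,\qquad P=\prod_i(x_i+t)^b,\qquad A=\sum_i\frac{a_i^2}{x_i}.$$
Write $(b)_k=b(b-1)\cdots(b-k+1)$, which is non-negative for $k\le n$. We use the commuting operators
$$D=\ell\,\frac{d}{dt},\qquad D_j=D+1-j\beta .$$

**Step 1: removing the denominator.** Let
$$K=U-\ell S=\sum_ia_i(x_i+t)^b,\qquad J=\frac1{U(0)-K}.$$
Since $\max_ix_i\ge1$, we have $J(0)=1/S(0)\in(0,1]$. Since $\sum_ia_i=0$,
$$K^{(k)}(0)=(b)_k\sum_i(x_i-1)(x_i^{b-k}-1).$$
The expression $(x-1)(x^s-1)$ is non-decreasing in $s$. Comparing with $s=0$ gives $K^{(k)}(0)\ge0$ for $k\le n-1$. Comparing with $s=-1$ gives $K^{(n)}(0)\ge-(b)_nA$.

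Now expand $J=\sum_{l\ge0}J(0)^{l+1}(K-K(0))^l$. Up to order $n$, the derivative $K^{(n)}(0)$ enters only through the term $l=1$. Hence
$$J^{(k)}(0)\ge0\quad(k\le n-1),\qquad J^{(n)}(0)\ge-J(0)\,(b)_nA.\tag{6}$$

For $\varphi$ analytic at $0$, let $\Lambda_j(\varphi)=\operatorname{Res}_{t=0}\varphi/(U-U(0))^{j+1}$. Since $U'=\beta S$, we have
$$1=J\cdot\big(\ell U'/\beta-(U-U(0))\big).$$
We insert this factor and integrate by parts. For $j\ge1$, this gives
$$\Lambda_j(\varphi)=\Lambda_{j-1}\Big(\frac{(\ell J\varphi)'}{j\beta}-J\varphi\Big)=\frac1{j\beta}\,\Lambda_{j-1}\big(D_j(J\varphi)\big).$$
Also $R_n=\beta^d\Lambda_n(P)$ and $\Lambda_0(\varphi)=\varphi(0)/U'(0)$. So $R_n$ is a positive multiple of
$$T=\big(D_1J\,D_2J\cdots D_nJ\,P\big)(0),$$
where each operator acts on everything to its right.

**Step 2: the numerator.** For $I\subseteq[n]$, let $M_I=\big(\prod_{j\in I}D_j\big)P\,(0)$. We claim that
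$$M_I\ge0\ \text{ for all }I,\qquad M_{[n]}\ge(b)_nA\,P(0).\tag{7}$$

Change variable to $z=1-\ell^{-\beta}$, and put $r=1/\ell=(1-z)^{1/\beta}$. Define
$$\Pi(z)=\prod_i(1+a_ir),\qquad\Psi=\Pi^b,\qquad\eta=\frac{bd+1}\beta-n,\qquad W=(1-z)^{-\eta}\,\Psi .$$
In this step, primes and superscripts denote derivatives in $z$. We have
$$\beta\eta=\beta-n+b(d-1-n)\ge\beta-n\ge0.\tag{8}$$

Let $P_k=\ell^{(n-k)\beta-1}W^{(k)}(z)$. Then $P_0=P$, and $Dz=\beta\ell^{-\beta}$ gives
$$D_jP_k=\beta(n-j-k)P_k+\beta P_{k+1}.$$
Apply the operators $D_j$, $j\in I$, in decreasing order of $j$. When $D_j$ is applied, only terms with $k\le n-j$ are present. Thus $M_I$ is a non-negative combination of $W(0),\dots,W^{(n)}(0)$, and $M_{[n]}=\beta^nW^{(n)}(0)$.

Because $\sum_ia_i=0$, we can write $\Pi=\prod_i\psi_i$ with $\psi_i=(1+a_ir)e^{-a_ir}$. Each $\psi_i(0)$ is positive, and
$$\psi_i'(z)=\frac{a_i^2}\beta\exp\Big(-\big(1-\tfrac2\beta\big)\ln(1-z)-a_ir\Big).\tag{9}$$
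In particular, $\Psi'(0)=bA\,P(0)/\beta\ge0$. Next, $1-r=\sum_{k\ge1}\sigma_kz^k$ with
$$\sigma_k=\frac1{\beta k}\prod_{j=1}^{k-1}\Big(1-\frac1{\beta j}\Big)\in\Big[0,\frac1{\beta k}\Big].$$
Since $a_i>-1$, for $k\geq1$ the coefficient of $z^k$ in the exponent of (9) satisfies
$$\frac{1-2/\beta}k+a_i\sigma_k\ \ge\ \frac{1-3/\beta}k.\tag{10}$$

We now show that
$$W^{(k)}(0)\ge0\quad(k\le n),\qquad W^{(n)}(0)\ge\Psi'(0)\prod_{j=0}^{n-2}(\eta+j).\tag{11}$$
The hypotheses of the lemma leave three cases.

- *Case $\beta\ge3$.* By (9) and (10), every $\psi_i$ has non-negative Taylor coefficients, and hence so does $\Pi$. We have $\Psi=\Pi(0)^b\sum_k\binom bk(\Pi/\Pi(0)-1)^k$, with $\binom bk\ge0$ for $k\le n$. So $\Psi$ has non-negative coefficients up to order $n$. Since $\eta\ge0$, Leibniz's rule gives (11).

- *Case $\beta<3$, $n=1$.* Here $W'(0)=\eta\Psi(0)+\Psi'(0)\ge\Psi'(0)$.

- *Case $2\le\beta<3$, $n=2$, $d=4$.* Here $\eta=2-3/\beta$, and $W'(0)\ge0$ as before. By (10) with $k=1$, we have $\psi_i''(0)\ge(1-3/\beta)\psi_i'(0)$. This inequality passes to $\Pi$ and then, since $b\ge1$, to $\Psi$, because the additional terms are non-negative. Therefore
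$$W''(0)\ge2\eta\Psi'(0)+\Psi''(0)\ge\big(\eta+3-6/\beta\big)\Psi'(0)\ge\eta\,\Psi'(0).$$

This proves (11), and with it the first part of (7). By (8), $\beta(\eta+j)\ge b-n+1+j$. Hence
$$M_{[n]}\ \ge\ bA\,P(0)\prod_{j=0}^{n-2}\beta(\eta+j)\ \ge\ (b)_nA\,P(0),$$
which is the second part.

**Step 3: assembling the terms.** Repeated use of $D_j(\varphi\psi)=(D\varphi)\psi+\varphi\,D_j\psi$ gives
$$T=\sum_{I\subseteq[n]}\Gamma_IM_I .$$
Here $\Gamma_I$ is obtained from the formula for $T$ by replacing $P$ with $1$, and replacing $D_j$ with the identity if $j\in I$ and with $D$ otherwise.

Each $\Gamma_I$ is a polynomial with non-negative coefficients in $J(0),\dots,J^{(n-|I|)}(0)$. By (6), $\Gamma_I\ge0$ for $I\ne\varnothing$. Also $\Gamma_{[n]}=J(0)^n$. The only term of $\Gamma_\varnothing$ that contains $J^{(n)}(0)$ is $J(0)^{n-1}J^{(n)}(0)$, so $\Gamma_\varnothing\ge-J(0)^n(b)_nA$. Since $M_\varnothing=P(0)$, (7) yields
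$$T\ \ge\ J(0)^n\big(M_{[n]}-(b)_nA\,P(0)\big)\ \ge\ 0 .\qquad∎$$

### A.4 Proof of Propositions 3 and 4

Rescaling the scores does not affect condition 3 of Proposition 1. For both families we may therefore use $f(x)=x_+^\beta$, with $\tau$ defined by $\sum_if(\theta_i-\tau)=1$.

**Sufficiency.** For Tsallis losses, take $n=d-2$. The hypothesis on $\alpha$ says that $\beta\ge n$. For norm losses, take $n=d-1$. The hypothesis on $q$ says that $\beta\ge\max\{n,3\}$.

If $\beta>n$, then $f$ is a link of class $C^n$. Lemma 1 and Proposition 2 show that $F$ has non-negative increments. The case $\beta=n$ follows by letting $\beta\downarrow n$, since $F(\xi)$ is continuous in $\beta$. Proposition 1 concludes.

**Necessity for $\beta\ge1$.** We follow the argument of Jain et al. (2026, §5). Let $\gamma=\beta=1/(\alpha-1)$ for Tsallis losses, and $\gamma=\beta-1=1/(q-1)$ for norm losses. We must show that $\gamma\ge d-2$.

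Put $N=d-1$, and take $\theta_d=0$ and $\theta_j=N^{-1/\beta}-\varepsilon\xi_j$ for $j\le N$. If $\beta>1$, the implicit function theorem gives $-\tau=\varepsilon\sum_j\xi_j/N+o(\varepsilon)$. If $\beta=1$, direct calculation gives $\hat y_d=\varepsilon(\sum_j\xi_j)_+/d$ for small $\varepsilon$. The denominator in (3) has a positive limit. In every case, then,
$$\varepsilon^{-\gamma}\,\hat y_d(\theta)\ \longrightarrow\ c\,(\xi_1+\dots+\xi_N)_+^\gamma\qquad(\varepsilon\downarrow0)$$
for some constant $c>0$.

If $L$ is a random hinge, this limit has non-negative increments. The $N$-th distributional derivative of $s_+^\gamma$ is then a non-negative, locally finite measure $\mu$ supported on $[0,\infty)$. Hence
$$s^\gamma=\frac1{(N-1)!}\int_{[0,s]}(s-y)^{N-1}\,d\mu(y)=O(s^{N-1})\qquad(s\downarrow0),$$
which forces $\gamma\ge N-1=d-2$.

**Necessity for $\alpha>2$.** Here $\beta<1$. Give the classes $1$, $2$ and $d$ equal scores, and give any other classes scores strictly below $\tau$. Near this point, with $s_i=f'(\theta_i-\tau)$,
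$$\partial_1\hat y_d=-\frac{s_1s_d}{s_1+s_2+s_d}.$$
At the point itself, $\partial_2\tau=1/3$ and $\partial_2(s_1+s_2+s_d)=0$. So $\partial_1\partial_2\hat y_d=\frac29f''(3^{-1/\beta})<0$, which is impossible if $F$ is a distribution function.

**The case $d=3$, $q=2$.** Take $\theta=(\varepsilon,\varepsilon,-2\varepsilon)$ with $\varepsilon>0$ small. In the notation of §A.2, for $u$ near $1$,
$$G_\theta(u)=\tfrac43\big(t^2-3\varepsilon^2-2\varepsilon^3/t\big),\qquad t=\sqrt{(u-6\varepsilon^2)/3}.$$
Hence $G_\theta''(1)<0$. The function $w$ is smooth near $(\theta,1)$, and (5) holds for every link. Letting $\chi$ concentrate at $1$ in (5) gives $\partial_1\partial_2\hat y_3(\theta)=G_\theta''(1)<0$. So $L$ is not a random hinge. ∎

### A.5 Proof of Proposition 5, part 1

We may assume that $d\ge75$ and that the margin $m$ is finite. Let $g$ be the right derivative of $-h$ on $(0,1)$, an increasing function. Taking $p=(1-s,s,0,\dots,0)$ and $s\downarrow0$ in (1) gives
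$$m\ge g(1^-)-g(0^+).\tag{12}$$
In particular, $g$ is bounded.

**Scores for a given prediction.** Let $p\in\triangle^d$ be any point other than a vertex. Set $\theta_i=g(p_i)$ on its support, and choose any $\theta_i\le g(0^+)$ elsewhere. Then each $p_i$ maximizes $\theta_is+h(s)$ over $[0,1]$, so $\hat y(\theta)=p$.

Apply this to $(\frac5{12},\frac13,\frac14,0,\dots,0)$, and to the same vector with its first two entries swapped. Since $\hat y$ is 1-Lipschitz,
$$g(\tfrac5{12})-g(\tfrac13)\ge\tfrac1{12}.\tag{13}$$

Let $Z$ be the noise from Proposition 1. For $p_1>0$, sending the scores outside the support to $-\infty$ gives
$$\mathbb P\big(Z_1+g(p_1)\ge Z_j+g(p_j)\text{ for all }j\text{ with }p_j>0\big)=p_1.\tag{14}$$

For a set $B\subseteq\{2,\dots,d\}$ of size $k$, let
$$\pi_k(\delta)=\mathbb P\big(Z_1+\delta\ge\max_{j\in B}Z_j\big).$$
This is a limit of values of $\hat y_1$, so by symmetry it depends on $B$ only through $k$. It is non-decreasing in $\delta$. By (14),
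$$\pi_k\Big(g(s)-g\big(\tfrac{1-s}k\big)\Big)=s\qquad(0<s<1).\tag{15}$$

**Splitting a class.** Fix an integer $1\le k\le d/75$. Since $1+37+37k\le d$, we can choose 37 singletons and 37 sets of size $k$ in $\{2,\dots,d\}$, all pairwise disjoint. For each such block $B$, let $Y_B$ be the indicator of the event
$$Z_1+g(\tfrac13)\ \ge\ \max_{j\in B}Z_j+g\big(\tfrac1{3|B|}\big).$$

For two distinct blocks, apply (14) with mass $\frac13$ on class 1 and mass $\frac13$ spread evenly over each block. This gives $\mathbb E[Y_BY_{B'}]=\frac13$. The singletons have $\mathbb EY_B=\pi_1(0)=\frac12$. The other 37 blocks have
$$\mathbb EY_B=\pi:=\pi_k\big(g(\tfrac13)-g(\tfrac1{3k})\big).$$

Let $V$ be the sum of the first 37 indicators minus the sum of the other 37. Then
$$\mathbb EV=37\big(\tfrac12-\pi\big),\qquad\mathbb EV^2=37\big(\tfrac12+\pi-\tfrac23\big).$$
If $\pi\le\frac5{12}$, then $(\mathbb EV)^2\ge37^2/144>37/4\ge\mathbb EV^2$, which is impossible. So $\pi>\frac5{12}$.

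**Summing over scales.** Compare this with (15) at $s=\frac5{12}$. By monotonicity of $\pi_k$,
$$g(\tfrac13)-g(\tfrac1{3k})>g(\tfrac5{12})-g(\tfrac7{12k}).$$
Together with (13) and $\frac7{12k}\le\frac2{3k}$, this gives
$$g(\tfrac2{3k})-g(\tfrac1{3k})\ge\tfrac1{12}.$$
Sum over $k=1,2,4,\dots,2^{\lfloor\log_2(d/75)\rfloor}$. The left sides telescope, and by (12) their sum is at most $m$. ∎

### A.6 Proof of Proposition 5, part 2

Let $c=1/(4d^3)$, so that $f'(x)=ce^x(1-e^{-x})^d$ for $x\ge0$. The function $f$ is a link of class $C^d$. On $(0,\infty)$ we have $f''=f'+cd(1-e^{-x})^{d-1}$. Integrating gives
$$f(x)\le f'(x)\le f(x)+cdx\qquad(x\ge0).\tag{16}$$

**Margin.** For $x\ge\ln(2d)$, Bernoulli's inequality gives $f'(x)\ge ce^x/2$, and hence $f(x)\ge c(e^x-2d)/2$. So the margin $m=f^{-1}(1)$ satisfies
$$m\le\ln(8d^3+2d)\le\ln(9d^3).$$
This is at most $3\ln d+3$. For $d\ge3$, it is also at most $2d$.

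**Smoothness.** Write $\hat y_i=f(x_i)$, so that $x_i\le m$. Put $\Sigma=\sum_if'(x_i)$ and $\omega_i=f'(x_i)/\Sigma$. By (16), $\Sigma\le1+cd^2m\le\frac32$. Implicit differentiation gives
$$\nabla^2\Phi=\Sigma\,\big(\operatorname{diag}(\omega)-\omega\omega^\top\big).$$
The $\ell_\infty$ bound follows because $\omega\in\triangle^d$. The absolute row sums of this symmetric matrix are $2\Sigma\,\omega_i(1-\omega_i)\le\frac34$, so the loss is 1-smooth.

**The residue.** By Propositions 1 and 2, it remains to show that $R_{d-2}(x)\ge0$ when all $x_i>0$ and $\sum_if(x_i)>\frac12$.

Put $z=1-e^{-t}$ and $y_i=e^{-x_i}$. Let $Q_i(z)=(1-y_i+y_iz)^d$, the generating function of a binomial variable $N_i$ with parameters $d$ and $y_i$. Then
$$f'(x_i+t)=\frac c{y_i}\,\frac{Q_i(z)}{1-z},\qquad dt=\frac{dz}{1-z}.$$
The coefficient of $z^k$ in $Q_i(z)/(1-z)^2$ is $\mathbb E(k+1-N_i)_+$. With $U(t)=\sum_if(x_i+t)$, integration therefore gives
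$$U(t)-U(0)=z\sum_{k\ge0}\lambda_kz^k,\qquad\lambda_k=\sum_i\frac c{y_i}\,\mathbb E\Big(1-\frac{N_i}{k+1}\Big)_+ .$$

The sequence $\lambda_k$ is non-decreasing. By (16), $\lambda_0=U'(0)\ge U(0)>\frac12$. Moreover,
$$\lim_k\lambda_k-\lambda_0=\sum_i\frac c{y_i}\big(1-(1-y_i)^d\big)\le cd^2=\frac1{4d}.$$
We can thus write
$$U(t)-U(0)=\frac{\lambda_0\,z\,(1+\rho(z))}{1-z},\qquad\rho(z)=\sum_{k\ge1}\frac{\lambda_k-\lambda_{k-1}}{\lambda_0}\,z^k,$$
where the coefficients of $\rho$ are non-negative and sum to at most $1/(2d)$.

Changing variable in the residue shows that $R_{d-2}(x)$ is a positive multiple of the coefficient of $z^{d-2}$ in
$$\frac{\prod_iQ_i(z)}{1-z}\cdot\frac{(1+\rho(z))^{-(d-1)}}{1-z}.$$
The first factor has non-negative coefficients. The series $(1+\rho)^{-(d-1)}$ has constant term 1, and the absolute values of its other coefficients sum to at most
$$\big(1-\tfrac1{2d}\big)^{-(d-1)}-1\le1 .$$
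Its partial sums are therefore non-negative, and these are the coefficients of the second factor. Hence $R_{d-2}(x)\ge0$. ∎
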